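# Leverage-based Local Push for Personalized PageRank on Weighted Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The EdgePush algorithm of Wang et al. (PVLDB 2022) answers single-source Personalized PageRank (SSPPR) queries on undirected weighted graphs after $O(m)$ preprocessing. Its query bounds are linear in $1/\alpha$, where $\alpha$ is the teleport probability, and they give no gain over node-based push on balanced weights. We improve both of its main bounds with randomized algorithms that use $\tilde O(m)$ preprocessing.

For normalized additive error $r_{\max}$, the expected query time is $n^{o(1)}\big(1+\Gamma/(r_{\max}\|A\|_1)\big)$, where $\Gamma$ is the sum of the square roots of the edges' leverage scores. This replaces the cost that EdgePush assigns to each node by at most its square root. Moreover, $\Gamma=O(\sqrt{nm})$ regardless of $\alpha$ and of the weights. For $\ell_1$-error $\varepsilon$, the expected time is $\tilde O(\min\{m,\,n/\varepsilon^2,\,\Gamma/\varepsilon\})$, and it never exceeds the EdgePush bound by more than logarithmic factors.

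As for EdgePush, running times are averaged over a source drawn from the degree distribution. We assume that the weights, $\alpha$ and the error tolerances are polynomially bounded from above and below, and that $\alpha$ is bounded away from 1.

## 1 Introduction

The Personalized PageRank (PPR) value $\pi_s(t)$ is the probability that a random walk from $s$, which stops with probability $\alpha$ before each step, ends at $t$. An SSPPR query asks for an approximation of the vector $\pi_s$. The classical method is LocalPush [1], which moves probability mass from a node to all of its neighbors at once. Wang, Wei, Gan, Yuan, Du and Wen [18] observed that this is wasteful on weighted graphs. Their EdgePush algorithm moves mass along one edge at a time.

Let $A$ be the weighted adjacency matrix, $\|A\|_1$ the sum of its entries, and $d(v)$ the weighted degree of $v$. Put
$$\kappa(v)=\frac{\big(\sum_{u}\sqrt{A_{uv}}\big)^2}{d(v)},\qquad \Sigma_A=\sum_{u,v}\sqrt{A_{uv}},\qquad \Sigma_d=\sum_v\sqrt{d(v)}\le\Sigma_A .$$
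The number $\kappa(v)$ lies between 1 and the number of neighbors of $v$. It governs the EdgePush bound for normalized additive error, and $\Sigma_A$ governs the bound for $\ell_1$-error (Table 1).

**Limitations of existing methods.** EdgePush pays $\kappa(v)/\alpha$ for node $v$. Later work has reduced each of these two factors separately, on unweighted graphs. Wei, Wen and Yang [19] replaced the degree by roughly its square root and kept the factor $1/\alpha$. Li, Xu, Yang and Zhou [12] removed $1/\alpha$ and kept the full degree. Without preprocessing, the two savings cannot be combined (Proposition 1). EdgePush already spends linear time on preprocessing, so we ask what a near-linear preprocessing step can achieve.

**Our contributions.** The assumptions stated in the abstract apply throughout.

- *Normalized additive error (Theorem 1).* Our algorithm LeveragePush runs in expected time $n^{o(1)}(1+\Gamma/(r_{\max}\|A\|_1))$. We prove that $\Gamma\le\sum_v\sqrt{\kappa(v)/\alpha}$ and $\Gamma=O(\sqrt{nm})$. For constant $\alpha$, the factor $n^{o(1)}$ is polylogarithmic. On unweighted graphs the time is $n^{o(1)}(1+\sqrt{n/m}/r_{\max})$, which obtains the savings of [19] and [12] at once.
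- *$\ell_1$-error (Theorem 2).* We replace one factor $\Sigma_A$ of the EdgePush bound by $\Sigma_d$. We also obtain the bound $\tilde O(\min\{m,n/\varepsilon^2,\Gamma/\varepsilon\})$, which has no polynomial dependence on $1/\alpha$.
- *Tools.* We prove an entrywise error bound for leverage-score sampling at rates that depend on the solution (Lemma 4). We also compute termination thresholds that bound the average cost of a push for any prescribed node costs (Lemma 1).

**Table 1.** Expected query times for a source drawn from the degree distribution. The bounds for [12], Monte Carlo and the direct solve hold for every source.

| Error | Method | Graphs | Query time |
|---|---|---|---|
| normalized | EdgePush [18] | weighted | $O\big(\sum_v(\kappa(v)/\alpha)\,/\,(r_{\max}\Vert A\Vert_1)\big)$ |
| normalized | [19], no preprocessing | unweighted | $\tilde O\big(\sqrt{n/m}/(\alpha r_{\max})\big)$ |
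| normalized | [12], no preprocessing | unweighted | $r_{\max}^{-1-o(1)}$ |
| normalized | **Theorem 1** | weighted | $n^{o(1)}\big(1+\min\{\sum_v\sqrt{\kappa(v)/\alpha},\sqrt{nm}\}/(r_{\max}\Vert A\Vert_1)\big)$ |
| $\ell_1$ | EdgePush [18] | weighted | $O\big(\Sigma_A^2/(\alpha\varepsilon\Vert A\Vert_1)\big)$ |
| $\ell_1$ | Monte Carlo [9] | weighted | $\tilde O(n/(\alpha\varepsilon^2))$ |
| either | direct solve [15] | weighted | $\tilde O(m)$ |
| $\ell_1$ | **Theorem 2** | weighted | $\tilde O\big(\min\{\Sigma_d\Sigma_A/(\alpha\varepsilon\Vert A\Vert_1),\ m,\ n/\varepsilon^2,\ \Gamma/\varepsilon\}\big)$ |

## 2 Preliminaries

**Notations.** The graph $G=(V,E)$ is simple and undirected, with $n$ nodes, $m$ edges, positive weights and no isolated node. Node $v$ has $n(v)$ neighbors, and $D=\operatorname{diag}(d)$. The one-hot vector of $v$ is $\mathbf e_v$. For an edge $e=(u,v)$ and a vector $f$, let
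$$\chi_e=\mathbf e_u-\mathbf e_v,\qquad \nabla_ef=\chi_e^\top f,\qquad \bar f_e=\max\{f(u),f(v)\}.$$
Inequalities, products and quotients of vectors are entrywise.

**The model.** A number or vector is *moderate* if its entries lie in $[n^{-O(1)},n^{O(1)}]$. We assume that the weights, $\alpha$, $r_{\max}$ and $\varepsilon$ are moderate, with known exponents. This corresponds to the $O(\log n)$-bit inputs of [18]. We also assume $1-\alpha=\Omega(1)$.

Arithmetic on reals and drawing a uniform real take unit time. The notation $\tilde O$ hides powers of $\log n$. "With high probability" (w.h.p.) means with probability $1-n^{-C}$ for any prescribed constant $C$. Preprocessing may depend on $\alpha$, and queries are chosen independently of its random choices.

**Problem definition.** Let $w_e=(1-\alpha)A_{uv}$ for $e=(u,v)$, and let
$$M=D-(1-\alpha)A=\alpha D+\sum_e w_e\chi_e\chi_e^\top .$$
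The SSPPR vector is $\pi=Dy$, where $y=\alpha M^{-1}\mathbf e_s$. An estimate $\hat\pi=D\hat y$ is returned as a sparse vector. It has *normalized additive error* $\|\hat y-y\|_\infty$ and *$\ell_1$-error* $\|\hat\pi-\pi\|_1$. We write $\mathbb E_s$ for the average over a source chosen with probability $d(s)/\|A\|_1$. Since $M\mathbf 1=\alpha d$,
$$\mathbb E_s\,y(v)=1/\|A\|_1\quad\text{for every }v.\tag{1}$$

**Leverage scores.** Define
$$\lambda_e=w_e\,\chi_e^\top M^{-1}\chi_e,\qquad \Gamma=\sum_{e\in E}\sqrt{\lambda_e}.$$
For an edge set $F$, the matrix $M^{-1/2}\big(\sum_{e\in F}w_e\chi_e\chi_e^\top\big)M^{-1/2}$ has eigenvalues in $[0,1]$. So its trace is at most its rank. For $v\in e$, Cauchy–Schwarz gives $\chi_e^\top M^{-1}\chi_e\ge 1/M_{vv}$. Hence
$$\sum_{e\in F}\lambda_e\le |V(F)|,\qquad \frac{w_e}{d(v)}\le\lambda_e\le1,\qquad \sum_{e\ni v}\lambda_e\ge1-\alpha.\tag{2}$$
In particular, $\sum_e\lambda_e=\Theta(n)$ and $\Gamma=\Omega(n)$.

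**Systems.** A *system* is a matrix $N=\alpha D+\sum_ew'_e\chi_e\chi_e^\top$ with all $w'_e\ge0$. Each principal submatrix $N_S$ has a nonnegative inverse. Padded with zeros, this inverse increases entrywise with $S$. As $N\mathbf 1=\alpha d$, the entries of $N^{-1}$ are at most $1/(\alpha\min_v d(v))$.

A vector $f$ is *$N$-superharmonic* if $Nf\ge0$. Such vectors are nonnegative, include the positive constants, and are closed under sums and minima. We also have
$$|\nabla_e(N^{-1}\mathbf e_t)|\le\chi_e^\top N^{-1}\chi_e.\tag{3}$$
Indeed, $z=N^{-1}\chi_e$ satisfies $d^\top z=0$, so it takes both signs. Since $Nz$ is positive at a positive maximum of $z$, the maximum is at $u$. Likewise the minimum is at $v$. Thus $|z(t)|\le z(u)-z(v)$.

**Fact 1.** We use the following published results.

- (a) [15] A symmetric diagonally dominant system with $z$ nonzeros, moderate eigenvalues and a polynomially bounded right-hand side can be solved w.h.p. in $\tilde O(z)$ time, with entrywise error $n^{-C}$ in both the solution and the residual.
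- (b) [14] Estimates $\lambda_e\le\hat\lambda_e\le2\lambda_e$ can be computed w.h.p. in $\tilde O(m)$ time. (View $M$ as a Laplacian with one extra, grounded node.)
- (c) [16] Let $Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le\eta$ and $\sum_i\mathbb EY_i=I$. Then $I/2\preceq\sum_iY_i\preceq2I$, except with probability $2n\exp(-1/(8\eta))$.
- (d) [17] Let $Y$ be a continuous-time martingale with $Y_0=0$, jumps of size at most $a$, and predictable quadratic variation at most $V$. Then $\Pr[\sup|Y|\ge x]\le2\exp(-x^2/(2V+2ax))$.
- (e) [8] A binomial variable can be sampled in $O(1)$ expected time.

## 3 Related Work

**Push and sampling methods.** Besides Table 1, there are query lower bounds for other SSPPR error measures in models without preprocessing [3, 10]. Our second $\ell_1$ algorithm is the Monte Carlo method [9]. It moves counts of walks rather than single walks, as Das Sarma et al. [7] do in a distributed setting.

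**Push with linear solvers.** Wei and Yang [20] replace repeated pushes by a linear solve on an active set that retains some residue. Cui, Wei and Yang [6], and by another method Zhou [21], obtain time $\tilde O(1/(\sqrt\alpha\,r_{\max}))$ on unweighted graphs. Li et al. [12] reach almost-linear time by recursive solves, which they charge to nodes whose values double. Our Lemma 2 is a version of their result for weighted graphs and general thresholds. It uses those same two ideas, and we prove it in full because their theorem does not cover this setting.

**Sparsification.** Sampling by leverage scores is due to Spielman and Srivastava [14]. Li and Schild [11] and Bravo-Hermsdorff and Gunderson [4] track the inverse Laplacian under random rank-one updates, as we do in Lemma 4. Lemma 3 is in the spirit of the localization theorem of Schild, Rao and Srivastava [13], and its proof is an entropy estimate for gradients (compare [2]). The iteration in Lemma 1 is Cover's multiplicative update [5].

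## 4 Leverage-based Local Push

**An overview.** Suppose that we want error $r$, and that $y$ is about $Kr$ at the endpoints of an edge $e$. We show that it suffices to keep $e$ with probability about $\min\{1,\lambda_eK^2\}$. This is at most $\sqrt{\lambda_e}\,K$, which is *linear* in $y$. By (1), the average number of kept edges with $K\ge1$ is therefore about $\Gamma/(r\|A\|_1)$.

Since $y$ is unknown, we halve $r$ in stages and take the sampling rates from the previous stage. It remains to solve each sampled system without visiting too much of the region where $y<r$. The usual thresholds, proportional to $d(v)$, bound the weighted volume of the visited region rather than its number of edges. We therefore compute different thresholds in advance.

### 4.1 Termination thresholds

**Lemma 1 (Thresholds).** Given a moderate vector $c$, one can compute w.h.p. in $\tilde O(m)$ time a vector $\gamma$ with the following property. There is a moderate $M$-superharmonic vector $\varphi$ such that
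$$M^{-1}\gamma\le2\cdot\mathbf 1,\qquad c\le\gamma\varphi\le2c,\qquad \alpha\,d^\top\varphi\le6\|c\|_1 .$$

The first inequality says that a residue of at most $r\gamma$ causes error at most $2r$. The other two will bound the cost of reaching such a residue.

### 4.2 A primitive operation: Settle

Let $N$ be a system in which node $v$ has $\tilde n(v)$ neighbors, and let $q$ be a vector of capacities. Algorithm 1 keeps a parked residue $\sigma$, a pending residue $\rho$, and a set $Z$ of full nodes.

The operation $\mathrm{Park}(\mu)$ treats each $v\notin Z$ with $\mu(v)>0$. It moves the amount $\min\{\mu(v),q(v)/2-\sigma(v)\}$ from $\mu(v)$ to $\sigma(v)$, and adds $v$ to $Z$ if then $\sigma(v)=q(v)/2$. It returns what is left of $\mu$, which is supported on $Z$.

We use $B=2^{\lceil\sqrt{\log n\log\log n}\rceil}$ and sufficiently large integers $H,J=O(\log n)$.

> **Algorithm 1: $\mathrm{Settle}(b,Z_0)$**
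> 1. If $Z_0=\emptyset$ and $b\le q$, return $0$.
> 2. Set $x\gets0$, $\sigma\gets0$, $Z\gets Z_0$; then $\rho\gets\mathrm{Park}(b)$ and $S\gets Z$.
> 3. For each phase $j=0,\dots,J-1$, repeat the following round $160B(H+1)^2$ times:
>    - (a) $x'\gets B2^{-j}\cdot\mathrm{Settle}(2^j\rho/B,\emptyset)$;
>    - (b) $\nu\gets\mathrm{Park}(\rho-Nx')$ and $S\gets S\cup Z\cup\operatorname{supp}x'$;
>    - (c) $x''\gets N_S^{-1}\nu$, $\ \rho\gets\nu-Nx''$, $\ x\gets x+x'+x''$.
> 4. Return $x$.

Throughout, let
$$\omega=\log^{O(1)}n\cdot\min\big\{1/\alpha,\ 2^{O(\sqrt{\log n\log\log n})}\big\}=n^{o(1)}.$$

**Lemma 2 (Cost of Settle).** Let $N\preceq2M$ be a system whose row $v$ can be listed in $\tilde O(1+\tilde n(v))$ time. Let $q$ and $\zeta\le\min_v q(v)/2$ be moderate. Suppose that some moderate $N$-superharmonic vector $\psi$, unknown to the algorithm, satisfies
$$a(v):=q(v)\psi(v)\ge\max\{1,\tilde n(v)\}\quad\text{for all }v.$$
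Given a polynomially bounded $b\ge0$ and a set $Z_0$, one can find w.h.p. a vector $x\ge0$ with $0\le b-Nx\le q$ everywhere and $b-Nx\le\zeta$ on $Z_0$. The time is at most
$$\omega\cdot\Big(1+|\operatorname{supp}b|+\psi^\top b+\sum_{v\in Z_0}a(v)\Big).$$

When $1/\alpha$ is the smaller term in $\omega$, Settle stands for a simpler push loop, given in the proof.

### 4.3 The LeveragePush algorithm

Let $\eta=1/(C_0\log^4n)$ for a large constant $C_0$. Let $r_0$ be the least power of two that is at least $1/\min_v d(v)$.

**Pre-processing.** Compute the estimates $\hat\lambda_e$. Apply Lemma 1 to
$$c(v)=\frac{2500}{\eta}\sum_{e\ni v}\hat\lambda_e .$$
By (2), $c(v)=\Omega(\log^4n)$ and $\|c\|_1=\tilde O(n)$.

For each of the $O(\log n)$ possible stages, give every edge an independent key $\eta U_e/\hat\lambda_e$, with $U_e$ uniform in $[0,1]$. Store a copy of every adjacency list sorted by these keys. The total time is $\tilde O(m)$.

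**The query.** We use the exponent $\beta=2$ for normalized additive error and $\beta=1$ for $\ell_1$-error.

> **Algorithm 2: LeveragePush**
> 1. Set $r\gets r_0$ and $\hat y\gets0$.
> 2. While $r>r_{\max}/2$ (if $\beta=2$), or while $r>\varepsilon^2/(9\|A\|_1)$ (if $\beta=1$), run the following stage:
>    - (a) Set $r\gets r/2$ and $K(v)=\max\{25,\,9+2\hat y(v)/r\}$.
>    - (b) Keep each edge whose key for this stage is at most $\bar K_e^{\beta}$. This has probability $p_e=\min\{1,\hat\lambda_e\bar K_e^\beta/\eta\}$. Give each kept edge the weight $w_e/p_e$, and call the resulting system $\tilde M$.
>    - (c) If $\beta=1$, solve $\tilde M\hat y=\alpha\mathbf e_s$ to entrywise error $r$ by Fact 1(a).
>    - (d) If $\beta=2$, let $Z_0=\{v:\tilde n(v)>c(v)\}$ and $q=\gamma\max\{1,\tilde n/c\}$. Set $\hat y\gets\frac r4\,\mathrm{Settle}(\frac{4\alpha}{r}\mathbf e_s,Z_0)$, with $N=\tilde M$ and $\zeta=\min_v\gamma(v)/2$.
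> 3. Return $D\hat y$.

For $\beta=2$, the system $\tilde M$ is kept implicit. Call $v$ *active* if $K(v)>25$. We *list* the kept edges that have an active endpoint, by scanning prefixes of the active nodes' adjacency lists. Each listed edge is recorded at both endpoints. Every other kept edge has key at most $625$, so it lies in a prefix of both endpoints' lists and can be read when needed.

A query that exceeds $n^3$ steps is abandoned and answered by a direct solve. Thus events of probability $n^{-C}$ do not affect the expected time.

## 5 Theoretical Analysis

All proofs are in the appendix.

### 5.1 Entrywise analysis of sampling

**Lemma 3 (Gradient bounds).** Let $N$ be a system with weights $w'_e$, let $F$ be moderate and $N$-superharmonic, and let $g=N^{-1}\mathbf e_t$. Then
$$\sum_ew'_e|\nabla_eg||\nabla_eF|=O(\log n)\,F(t),\qquad \sum_ew'_e|\nabla_eg|\frac{|\nabla_eF|}{\bar F_e}=O(\log^2n).$$

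**Lemma 4 (Sampling).** Form $\tilde M$ by keeping each edge independently with probability $p_e\ge\min\{1,\lambda_e/\eta\}$ and weight $w_e/p_e$. If $C_0$ is large enough, the following hold.

- (a) W.h.p., $\tilde M\preceq2M$.
- (b) Fix $\beta\in\{1,2\}$, a moderate $r$, and $b\ge0$ with $f=M^{-1}b\le n^{O(1)}$. Suppose that $p_e\ge\min\{1,(\lambda_e/\eta)(1+\bar f_e/r)^\beta\}$ for all $e$. Then w.h.p., for every $t$,
$$|(\tilde M^{-1}b)(t)-f(t)|\le\Delta(t):=r^{\beta/2}(r+f(t))^{1-\beta/2}.$$
- (c) For any prescribed moderate $\zeta$, we have $\mathbb E\,\tilde M^{-1}\le2M^{-1}+\zeta$ entrywise.

The vector $\varphi$ of Lemma 1 need not be superharmonic after sampling. The next lemma provides a substitute.

**Lemma 5 (Majorant).** In Lemma 4, suppose that $p_e\ge\min\{1,9\lambda_e/\eta\}$, and fix a moderate $M$-superharmonic $\varphi$. There is a random $\tilde M$-superharmonic vector $\tilde\varphi\le n^{O(1)}$ such that $\mathbb E\tilde\varphi\le O(\log n)\varphi$ and, w.h.p., $\tilde\varphi\ge\varphi$.

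### 5.2 Main results

**Theorem 1 (Normalized additive error).** Under the assumptions of Section 2, after $\tilde O(m)$ preprocessing, LeveragePush answers any given SSPPR query with normalized additive error $r_{\max}$ w.h.p. For a source drawn from the degree distribution, its expected time is at most
$$\omega\cdot\Big(1+\frac{\Gamma}{r_{\max}\|A\|_1}\Big).$$

**Theorem 2 ($\ell_1$-error).** Under the assumptions of Section 2, after $\tilde O(m)$ preprocessing, any given SSPPR query can be answered with $\ell_1$-error $\varepsilon\in(0,1)$ w.h.p. For a source drawn from the degree distribution, the expected time is
$$\tilde O\Big(\min\Big\{\sum_{e}\min\{1,\lambda_e/\varepsilon^2\},\ \ \frac{\Sigma_d\,\Sigma_A}{\alpha\varepsilon\|A\|_1}\Big\}\Big).$$
The first term is at most $\min\{m,\,n/\varepsilon^2,\,\Gamma/\varepsilon\}$.

### 5.3 Comparison to the EdgePush algorithm

**Lemma 6 (Size of $\Gamma$).** We have $\Gamma\le\sum_v\sqrt{\kappa(v)/\alpha}$ and $\Gamma=O\big(\sum_v\sqrt{n(v)}\big)=O(\sqrt{nm})$.

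This gives the following comparisons.

- Since $\kappa(v)/\alpha\ge1$, Theorem 1 is never worse than Theorem 3 of [18], up to the factor $\omega$. Since $\Sigma_d\le\Sigma_A$, Theorem 2 is never worse than Theorem 2 of [18], up to logarithmic factors.
- On a complete graph with weights in $[1,2]$ and constant $\alpha$, both bounds improve by a factor $\tilde\Omega(\sqrt n)$. EdgePush gains only a constant factor over LocalPush on such a graph.
- On unweighted graphs with $m\ge n^{1+\Omega(1)}$ and $\alpha,r_{\max}\le n^{-\Omega(1)}$, Theorem 1 is polynomially better than the bounds of both [19] and [12]. It gives no gain over [19] on regular graphs with constant $\alpha$, and none over [12] when $m=O(n)$.

Finally, Theorem 1 is out of reach without preprocessing.

**Proposition 1.** Let $n$ be even, $\alpha=n^{-6}$ and $r_{\max}=1/(3\|A\|_1)$. Consider an algorithm that sees an unweighted graph only through degree, neighbor and adjacency probes, and achieves normalized additive error $r_{\max}$ with probability at least $2/3$. On some regular graph, it makes $\Omega(n^2)$ expected probes for every source.

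For these parameters, Theorem 1 gives time $n^{3/2+o(1)}$.

## 6 Conclusion

With near-linear preprocessing, the cost $\kappa(v)/\alpha$ that EdgePush assigns to a node can be reduced to its square root, and also to $O(\sqrt{n(v)})$, up to a subpolynomial factor. The price is randomization and the use of linear solvers. Our results are theoretical, and we report no experiments. We do not prove that $\Gamma$ is optimal among algorithms with near-linear preprocessing. That question remains open, as does the question of whether $\omega$ can be made polylogarithmic for all $\alpha$.

## A Proofs

### A.1 Proof of Lemma 1

Let $I=\lceil\log_2(3\|c\|_1/\min_v c(v))\rceil$ and $\mu_0=c$. For $0\le i<I$, define
$$\varphi_i=M^{-1}\mu_i,\qquad\gamma_i=c/\varphi_i,\qquad\mu_{i+1}=\mu_iz_i+c,$$
where $z_i$ is any vector with $M^{-1}\gamma_i\le z_i\le2M^{-1}\gamma_i$. By symmetry of $M$, we have $\mu_i^\top M^{-1}\gamma_i=\varphi_i^\top\gamma_i=\|c\|_1$. Hence $\mu_i\ge c$ and $\|\mu_i\|_1\le3\|c\|_1$ for all $i$.

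All these vectors are therefore moderate. So Fact 1(a) gives them to small relative error, and two solves produce a valid $z_i$.

The recursion implies $\prod_{i<I}(M^{-1}\gamma_i)\le\mu_I/\mu_0\le2^I$. Since $M^{-1}$ is nonnegative, Hölder's inequality gives
$$M^{-1}\prod_i\gamma_i^{1/I}\le\prod_i(M^{-1}\gamma_i)^{1/I}\le2 .$$
Put $\varphi=\frac2I\sum_i\varphi_i$, which is superharmonic. By the AM–GM inequality, $2c/\varphi\le\prod_i\gamma_i^{1/I}$. Output any $\gamma$ between $c/\varphi$ and $2c/\varphi$. The first two claims follow. For the third, $\alpha d^\top\varphi=\mathbf 1^\top M\varphi\le6\|c\|_1$. ∎

### A.2 Proof of Lemma 2

Write $a(S)=\sum_{v\in S}a(v)$. Call $\psi^\top\mu$ the *mass* of a vector $\mu$, and call $\psi^\top b+a(Z_0)$ the *size* of a call.

**Invariants.** As long as the recursive calls are correct, between rounds we have $b-Nx=\sigma+\rho$ with $x,\sigma,\rho\ge0$. Because $N\psi\ge0$, subtracting $N$ times a nonnegative vector does not increase mass. So the mass of $\rho$ never increases, and $\psi^\top\sigma\le\psi^\top b$. Each node of $Z\setminus Z_0$ holds parked mass $a(v)/2$. Therefore $a(Z)$ is at most twice the size.

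**The simple loop.** After line 2, repeat the following: let $x''(v)=\rho(v)/N_{vv}$, add $x''$ to $x$, and set $\rho\gets\mathrm{Park}(\rho-Nx'')$. The invariants hold, and $\rho$ stays supported on $Z$. So an iteration costs $\tilde O(a(Z))$.

Since $N_{vv}\le2d(v)$, an iteration decreases $\|\rho\|_1$ by at least $\alpha d^\top x''\ge\alpha\|\rho\|_1/2$. After $O(\alpha^{-1}\log n)$ iterations, $\rho\le\zeta$. This proves the bound with $1/\alpha$. We now analyze Algorithm 1.

**Inexact solves.** In step (c), use Fact 1(a) to find $z$ with $\nu-\delta\le N_Sz\le\nu$ on $S$, where $\delta=n^{-C}$. Take $x''=\max\{z,0\}$. The off-diagonal entries of $N$ are nonpositive, so $\nu-Nx''\ge0$ and $z\le x''\le N_S^{-1}\nu$. The invariants thus hold exactly, and $\rho$ is within $n^{O(1)}\delta$ of the outcome of an exact solve.

**Induction.** A call with $Z_0=\emptyset$ and size at most 1 has $b\psi\le1\le q\psi$, so it returns at line 1. Now consider a call of size at most $k=B^h$, with $h\ge1$. Assume correctness for calls with $Z_0=\emptyset$ and size at most $k/B$.

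We claim that if $\rho$ has mass at most $k2^{-j}$ at the start of phase $j$, then it has mass at most $k2^{-j-1}$ at the end. For large $J$, this gives $\rho\le\zeta$ at termination. Since $\sigma\le q/2$, and $\sigma=0$ on $Z_0$, correctness follows.

During phase $j$, every recursive call has size at most $k/B$. Hence in each round
$$0\le\nu\le\rho-Nx'\le B2^{-j}q.\tag{4}$$

*Finding a quiet window.* For a set $S$, let $t_S=N_S^{-1}(\operatorname{diag}(N)\psi)_S$, padded with zeros. This vector increases with $S$. For large $H$, it satisfies $\psi\le t_S\le2^H\psi$ on $S$. Between rounds, the potential
$$\Psi=\sum_{v\in Z}a(v)\Big(1+\log_2\frac{t_S(v)}{\psi(v)}\Big)$$
is nondecreasing and lies in $[0,2k(H+1)]$.

Split the phase into $8B(H+1)$ windows of $20(H+1)$ rounds. In some window, $\Psi$ grows by at most $k/(4B)$. Let $Z^-,S^-$ and $Z^+,S^+$ be the sets at its start and end, and put $t=t_{S^+}$.

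Call $v\in Z^+$ *stable* if $v\in Z^-$ and $t(v)\le2t_{S^-}(v)$. Every other node of $Z^+$ adds at least $a(v)$ to $\Psi$ during the window. By (4), in each round of the window, the mass of $\nu$ on unstable nodes is at most
$$B2^{-j}\cdot\frac{k}{4B}=\frac{k2^{-j}}4.\tag{5}$$

*Bounding the stable mass.* The function $\Phi(u,z)=u\log_2(1+z/u)$ is concave, positively homogeneous and nondecreasing in both arguments. Put $F=\Phi(\psi,t)$, so that $0\le F\le(H+1)\psi$. For any vector $\theta\ge0$, Jensen's inequality gives
$$\theta^\top\psi\le u\ \text{ and }\ \theta^\top t\le z\quad\Longrightarrow\quad\theta^\top F\le\Phi(u,z).\tag{6}$$
On $S^+$ we have $N\psi\ge0$ and $Nt\ge0$. Applying (6) with $\theta(v')=-N_{vv'}/N_{vv}$ for $v'\ne v$ shows that $(NF)(v)\ge0$ for $v\in S^+$. As $x'$ is supported on $S^+$, steps (a) and (b) give $F^\top\nu\le F^\top\rho$.

An exact step (c) maps $\nu$ to $Q\nu$, where $Q$ is a nonnegative matrix with columns indexed by the current set $S$. For every vector $f$, we have $Q^\top f=f_S-N_S^{-1}(Nf)_S$. In particular, $Q^\top\psi\le\psi$ and $Q^\top t=t-t_S$ on $S$. By (6), $Q^\top F\le F$ on $S$.

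At a stable node, $t(v)-t_S(v)\le t(v)/2$ and $t(v)\ge\psi(v)$. So (6) gives
$$(Q^\top F)(v)\le\Phi\big(\psi(v),t(v)/2\big)\le F(v)-\psi(v)\log_2\tfrac43\le F(v)-0.4\,\psi(v).$$
Thus each round decreases $F^\top\rho$ by at least $0.4$ times the stable mass of $\nu$, up to the solver error.

At the start of the window, $F^\top\rho\le(H+1)k2^{-j}$. For small $\delta$, the solver errors over the window total at most $2^{-J}$. So in one of the $20(H+1)$ rounds, the stable mass is at most
$$\frac{2(H+1)k2^{-j}}{0.4\cdot20(H+1)}=\frac{k2^{-j}}4 .$$
Together with (5), this proves the claim.

**Time.** A call has at most $BL$ rounds, where $L=O(\log^3n)$ and $L\ge3$. Let $V_h$ bound $a(S)$, and hence $a(\operatorname{supp}x)$, for a call of size at most $B^h$. We may take $V_0=0$ and $V_h=BL\,V_{h-1}+2B^h$. So $V_h\le(BL)^h$.

The input of a call is read only in lines 1 and 2, and we charge this to the caller. Apart from the rest of its recursive call, a round then costs $\tilde O(V_h)$, because $a(v)\ge\max\{1,\tilde n(v)\}$. There are at most $(BL)^{i}$ calls at depth $i$. The total time is therefore $\tilde O\big(|\operatorname{supp}b|+h(BL)^{h+1}\big)$.

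Choose the least $h\ge1$ for which $B^h$ bounds the size. The size is polynomially bounded, so $h=O(\log n/\log B)$. Then $B^2L^{h+1}=2^{O(\sqrt{\log n\log\log n})}$, as required. ∎

### A.3 Proof of Lemma 3

For a smooth function $h$ and a vector $f$, direct expansion gives
$$\begin{aligned}(Nh(f))(u)={}&h'(f(u))\,(Nf)(u)+\alpha d(u)\big[h(f(u))-f(u)h'(f(u))\big]\\&+\sum_vw'_{uv}\big[h(f(u))+h'(f(u))(f(v)-f(u))-h(f(v))\big].\end{aligned}\tag{7}$$

Let $f$ and $p$ be moderate and superharmonic. Take $h(z)=z(1+\ln(U/z))$ with $U=\max_v f(v)$. On $(0,U]$ we have $h'\ge0$, $h\ge zh'$ and $h''=-1/z$. So (7) gives $(Nh(f))(u)\ge\sum_{e\ni u}w'_e(\nabla_ef)^2/(2\bar f_e)$.

Multiply by $p(u)$ and sum over $u$. Since $Np\ge0$ and $h(f)\le O(\log n)f$,
$$\sum_ew'_e\,\bar p_e\frac{(\nabla_ef)^2}{\bar f_e}\le2\,h(f)^\top Np\le O(\log n)\,f^\top Np .$$
The same holds with $f$ and $p$ exchanged. Cauchy–Schwarz then yields
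$$\sum_ew'_e|\nabla_ef||\nabla_ep|\le O(\log n)\,f^\top Np .$$
Take $f=F$ and $p=g+\zeta\mathbf 1$, where $\zeta=F(t)/(\alpha d^\top F)$ is moderate. Then $f^\top Np=2F(t)$, which proves the first bound.

By (7), the vector $F'=1+\ln(F/\min_v F(v))$ is superharmonic. Its entries lie in $[1,O(\log n)]$, and $|\nabla_eF'|\ge|\nabla_eF|/\bar F_e$. The first bound applied to $F'$ gives the second. ∎

### A.4 Proof of Lemma 4

**A gradual sampling process.** Give each edge an independent exponential lifetime of rate 1. At time $\tau$, edge $e$ is *live* if $\tau$ is less than both its lifetime and $\ln(1/p_e)$. A live edge has weight $w'_e=w_e\exp(\tau)$. If its lifetime ends before $\ln(1/p_e)$, the edge dies and its weight becomes 0. Otherwise its weight stays at $w_e/p_e$ from that time on.

Let $N_\tau$ be the system at time $\tau$, and let $T=\max_e\ln(1/p_e)$. By (2), $T=O(\log n)$. We have $N_0=M$ and $\mathbb EN_\tau=M$, and $N_T$ is distributed as $\tilde M$.

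For fixed $\tau$, the random terms of $M^{-1/2}N_\tau M^{-1/2}$ come from edges with $p_e<1$. They have norm at most $\lambda_e/p_e\le\eta$. The deterministic part can be cut into pieces of norm at most $\eta$.

Apply Fact 1(c) at time $T$ and at the multiples of $\ln2$ below $T$. This proves (a). Also, $N_\tau\succeq N_{\tau'}/2$ whenever $\tau\le\tau'\le\tau+\ln2$. Hence w.h.p.
$$N_\tau\succeq M/4\quad\text{for all }\tau\le T.\tag{8}$$

**Evolution of one entry.** Fix $t$. Put $f_\tau=N_\tau^{-1}b$, $g=N_\tau^{-1}\mathbf e_t$ and $\lambda'_e=w'_e\chi_e^\top N_\tau^{-1}\chi_e$. Between deaths, $f_\tau(t)$ has derivative $-\sum_{e\text{ live}}w'_e\nabla_eg\,\nabla_ef_\tau$. By the Sherman–Morrison formula, the death of $e$ changes $f_\tau(t)$ by
$$J_e=\frac{w'_e\,\nabla_eg\,\nabla_ef_\tau}{1-\lambda'_e}.$$
Each live edge dies at rate 1. Therefore
$$f_\tau(t)=f(t)+Y_\tau+\int_0^\tau\sum_{e\text{ live}}\lambda'_eJ_e\,d\tau',\tag{9}$$
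where $Y$ is a martingale with jumps $J_e$ and predictable quadratic variation $\int\sum_{e\text{ live}}J_e^2\,d\tau'$.

While $N_\tau\succeq M/4$, every live edge has $\lambda'_e\le4\lambda_e/p_e\le4\eta\le1/2$. Using (3) for the second inequality, we get
$$|J_e|\le2w'_e|\nabla_eg||\nabla_ef_\tau|\le2\lambda'_e|\nabla_ef_\tau|.\tag{10}$$

**Part (b).** Stop the process when $N_\tau\succeq M/4$ first fails, or when $|f_\tau-f|\le\Delta$ first fails at some node. Note that $r\le\Delta\le r+f$.

Before the stopping time, $F=f_\tau+r\mathbf 1$ is moderate and $N_\tau$-superharmonic, and $r\le F\le2(r+f)$. The hypothesis on $p_e$ then gives, for live edges,
$$\lambda'_e\le16\eta\,(r/\bar F_e)^\beta\le16\eta\,r/\bar F_e .$$
Combine this with (10), the inequality $|\nabla_eF|\le\bar F_e$, and Lemma 3. We obtain three bounds.

- Every jump has size at most $32\eta r$.
- The integrand in (9) has absolute value at most $32\eta r\sum_ew'_e|\nabla_eg||\nabla_eF|/\bar F_e=O(\eta r\log^2n)$.
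- We have $\sum_{e\text{ live}}J_e^2\le64\eta r^\beta\sum_ew'_e|\nabla_eg||\nabla_eF|\bar F_e^{1-\beta}$. This is $O(\eta r\log n)F(t)$ for $\beta=1$, and $O(\eta r^2\log^2n)$ for $\beta=2$. In both cases it is $O(\eta\log^2n)\Delta(t)^2$.

Since $T=O(\log n)$, the stopped integral in (9) is at most $\Delta(t)/4$ in absolute value. By Fact 1(d), the stopped martingale stays within $\Delta(t)/2$, except with probability $2\exp(-\Omega(1/(\eta\log^3n)))=n^{-\Omega(C_0)}$.

Take a union bound over $t$ and (8). W.h.p., $|f_\tau-f|\le3\Delta/4$ up to and including the stopping time. By right-continuity, the process is then never stopped. This proves (b).

**Part (c).** Take $b=\mathbf e_s$ and $F_\tau=f_\tau+(\zeta/4)\mathbf 1$. Stop only when $N_\tau\succeq M/4$ fails. By (10) and Lemma 3, the integrand in (9) is at most $O(\eta\log n)F_\tau(t)$.

Gronwall's inequality bounds the expectation of the stopped value of $F_T(t)$ by $\exp(O(\eta\log^2n))F_0(t)\le2F_0(t)$. The entries of $\tilde M^{-1}$ are always polynomially bounded. So the event that (8) fails adds at most $\zeta/2$ to the expectation. ∎

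### A.5 Proof of Lemma 5

Let $\theta$ range over the $O(\log n)$ powers of two in $(\min\varphi/2,\ \max\varphi]$. Put
$$b_\theta=M\min\{\varphi,\theta\}\ge0,\qquad \tilde\varphi=4\sum_\theta\tilde M^{-1}b_\theta .$$
This vector is $\tilde M$-superharmonic and polynomially bounded.

Lemma 4(b), with $\beta=2$ and $r=\theta/2$, shows that w.h.p. $\tilde M^{-1}b_\theta\ge\min\{\varphi,\theta\}-\theta/2$ for all $\theta$. For each $v$, choose $\theta\in(\varphi(v)/2,\varphi(v)]$. This gives $\tilde\varphi(v)\ge2\theta\ge\varphi(v)$.

Lemma 4(c), with $\zeta$ small enough, gives $\mathbb E\,\tilde M^{-1}b_\theta\le2\varphi+\zeta\|b_\theta\|_1\le3\varphi$. Summing over $\theta$ finishes the proof. ∎

### A.6 Proof of Theorem 1

Condition on the successful computation of $\hat\lambda$ and $\gamma$. We first set up an induction that covers both values of $\beta$. We claim that w.h.p., after the stage with parameter $r$,
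$$|\hat y-y|\le r^{\beta/2}(r+y)^{1-\beta/2}+r.\tag{11}$$
This holds initially, since $y\le r_0$. The right side of (11) is at most $2r+y/2$.

At the start of the stage with parameter $r$, we therefore have $|\hat y-y|\le4r+y/2$. This implies
$$1+y/r\le K\le25+3y/r,\qquad K(v)\le10\,y(v)/r\quad\text{for active }v.\tag{12}$$
For the last bound, an active node has $\hat y(v)>8r$. Hence $y(v)>8r/3$, and $K(v)\le17+3y(v)/r\le 10y(v)/r$.

The keys of this stage are independent of $K$. By (12) and Lemma 4(b), w.h.p. the vector $\tilde y=\alpha\tilde M^{-1}\mathbf e_s$ is within $r^{\beta/2}(r+y)^{1-\beta/2}$ of $y$. So (11) follows once the new estimate is within $r$ of $\tilde y$. For $\beta=1$, this is step (c). From now on, let $\beta=2$.

**Error.** Every edge has $p_e\ge\min\{1,625\lambda_e/\eta\}$. Apply Lemma 4(b) to $b=\gamma$ with tolerance 2. W.h.p., $\tilde M^{-1}\gamma\le4$.

Let $\tilde\varphi$ be given by Lemma 5. W.h.p., $\tilde M\preceq2M$ and $q\tilde\varphi\ge\max\{c,\tilde n\}$. So Lemma 2 applies with $\psi=\tilde\varphi$. Outside $Z_0$ we have $q=\gamma$, and on $Z_0$ the residue is at most $\zeta\le\gamma$. Therefore
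$$0\le\tilde y-\hat y\le\tfrac r4\,\tilde M^{-1}\gamma\le r .$$
This proves (11). At termination, the error is at most $2r\le r_{\max}$.

**Time.** Fix $s$ and the previous stages, and assume that those stages succeeded. Let $X(v)$ be the sum of $p_e$ over the edges at $v$ that have an active endpoint. Using $\min\{1,z^2\}\le z$ and (12),
$$\sum_vX(v)\le20\sum_{e=(u,v)}\sqrt{\hat\lambda_e/\eta}\ \cdot\frac{y(u)+y(v)}{r}.\tag{13}$$
This also bounds the expected number of listed edges. Finding the active nodes is charged to the previous stage.

The expected number of edges at $v$ with key at most $625$ is at most $c(v)/4$, and $c(v)=\Omega(\log^4n)$. By Chernoff bounds, w.h.p. every $v$ has at most $c(v)/2$ such edges, and at most $2X(v)+c(v)/4$ listed edges.

Consequently every $v\in Z_0$ is an endpoint of a listed edge. So $Z_0$ and $q$ can be found in $\tilde O(1)$ time per listed edge, by binary search in the sorted lists. Moreover, every $v\in Z_0$ has $c(v)<8X(v)$, and hence $\tilde n(v)\le8X(v)$.

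Since $\gamma\le2c/\varphi$, the size of the call to Settle is at most
$$\frac{4\alpha}r\,\tilde\varphi(s)+16\sum_vX(v)\frac{\tilde\varphi(v)}{\varphi(v)} .$$
By Lemma 5, the expectation of this quantity over the keys is $O(\log n)\big(\alpha\varphi(s)/r+\sum_vX(v)\big)$.

Now average over $s$. Lemma 1 gives $\mathbb E_s\,\alpha\varphi(s)\le6\|c\|_1/\|A\|_1=\tilde O(n/\|A\|_1)$. By (1), the right side of (13) has average $\tilde O(\Gamma/(r\|A\|_1))$. Finally, $n=O(\Gamma)$, and there are $O(\log n)$ stages, each with $r>r_{\max}/4$. Lemma 2 gives the stated time. ∎

### A.7 Proof of Theorem 2

We run two algorithms in alternation and return the first answer.

**LeveragePush with $\beta=1$.** At termination, $\delta:=r\|A\|_1\le\varepsilon^2/9$. By (11), Cauchy–Schwarz and $d^\top y=1$,
$$\|\hat\pi-\pi\|_1\le\sum_td(t)\Big(\sqrt{r(r+y(t))}+r\Big)\le\sqrt{\delta(1+\delta)}+\delta\le\varepsilon .$$
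A stage takes time $\tilde O(n)$, plus $\tilde O(1)$ per kept edge. By (12), (1) and the concavity of $z\mapsto\min\{1,z\}$, the expected number of kept edges is at most
$$\sum_e\min\Big\{1,\ \frac{2\lambda_e}\eta\Big(25+\frac6{r\|A\|_1}\Big)\Big\}.$$
Every stage has $r\|A\|_1>\varepsilon^2/18$, so this is $\tilde O\big(\sum_e\min\{1,\lambda_e/\varepsilon^2\}\big)$.

By (2), the sum $\sum_e\min\{1,\lambda_e/\varepsilon^2\}$ is $\Omega(n)$ and at most $\min\{m,n/\varepsilon^2\}$. It is at most $\Gamma/\varepsilon$ because $\min\{1,z^2\}\le z$.

**Monte Carlo with counts.** Define
$$\xi(s)=\sum_t\frac{\pi_s(t)}{\sqrt{d(t)}}=\alpha\,(M^{-1}\sqrt d\,)(s).$$
One solve during preprocessing gives $\xi$ within a factor 2. By Cauchy–Schwarz, $1\le\big(\sum_t\sqrt{\pi_s(t)}\big)^2\le\xi(s)\Sigma_d$. By (1), $\mathbb E_s\,\xi(s)=\Sigma_d/\|A\|_1$.

Run $W_s=\Theta(\xi(s)\Sigma_d\,\varepsilon^{-2}\log n)$ independent walks, and return the empirical distribution of their endpoints. The expected $\ell_1$-error is at most $\sum_t\sqrt{\pi_s(t)/W_s}\le\varepsilon/2$. One walk changes the error by at most $2/W_s$. So McDiarmid's inequality gives error at most $\varepsilon$ w.h.p.

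Advance all walks together, storing only the number of walks at each occupied node. One binomial draw decides how many stop at a node. The others are split, by further binomial draws, down a precomputed balanced binary tree whose leaves are the node's edges. Subtrees that receive no walk are skipped. The expected cost is $\tilde O(1)$ per pair of a step and a directed edge used in that step.

Let $P_{s,i}(u,v)$ be the probability that one walk moves from $u$ to $v$ in step $i\ge1$. The degree distribution is stationary, so $\mathbb E_sP_{s,i}(u,v)=(1-\alpha)^iA_{uv}/\|A\|_1$. The edge is used in step $i$ with probability at most $\min\{1,W_sP_{s,i}\}\le\sqrt{W_sP_{s,i}}$. By Cauchy–Schwarz over $s$, the expected number of used pairs is at most
$$\sqrt{\mathbb E_sW_s}\ \sum_{i\ge1}(1-\alpha)^{i/2}\sum_{u,v}\sqrt{\frac{A_{uv}}{\|A\|_1}}=\tilde O\Big(\frac{\Sigma_d\Sigma_A}{\alpha\varepsilon\|A\|_1}\Big).$$
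This proves the second bound. ∎

### A.8 Proof of Lemma 6

Since $M\succeq\alpha D$, an edge $e=(u,v)$ has $\lambda_e\le A_{uv}/(\alpha d(u))+A_{uv}/(\alpha d(v))$. Taking square roots and summing gives
$$\Gamma\le\sum_v\sum_u\sqrt{\frac{A_{uv}}{\alpha d(v)}}=\sum_v\sqrt{\kappa(v)/\alpha}.$$

For a power of two $k$, let $n_k$ be the number of nodes with at least $k$ neighbors. Let $E_k$ be the set of edges $(u,v)$ with $k\le\min\{n(u),n(v)\}<2k$. Then $|E_k|\le2kn_k$, and $\sum_{e\in E_k}\lambda_e\le n_k$ by (2).

By Cauchy–Schwarz, $E_k$ contributes at most $\sqrt{2k}\,n_k$ to $\Gamma$. Summing over $k$ gives $O\big(\sum_v\sqrt{n(v)}\big)$, which is $O(\sqrt{nm})$ by Cauchy–Schwarz again. ∎

### A.9 Proof of Proposition 1

We use the standard edge-switching argument for connectivity. Let $G_0$ consist of two disjoint cliques on $n/2$ nodes each. Obtain $G_1$ by choosing a uniformly random edge $(u,v)$ in the first clique and $(u',v')$ in the second. Replace them by $(u,u')$ and $(v,v')$, in the same list positions. Both graphs are $d$-regular with $d=n/2-1$.

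Fix $s$, and let $t$ lie in the other clique. In $G_0$ we have $y(t)=0$. The graph $G_1$ is connected, so its normalized Laplacian has spectral gap at least $n^{-3}$. The eigenvector expansion of $y$ in $G_1$ then gives
$$\big|y(t)-1/\|A\|_1\big|\le2\alpha n^3/d=o(1/\|A\|_1).$$
A correct answer therefore distinguishes the two graphs, so the algorithm's behavior on them must differ with probability at least $1/3$. Any fixed probe has different answers in $G_0$ and $G_1$ with probability $O(1/n^2)$. Hence the algorithm makes $\Omega(n^2)$ expected probes on $G_0$. ∎
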